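# When Is Order-based Structure Learning with Affine Flows Tractable?

Claude

*Autonomous unpublished manuscript*

## Abstract

Order-based methods learn causal structure by searching for the ordering of the variables under which an autoregressive flow fits best. For location-scale noise models (LSNMs), identifiability results show that the best ordering is correct, but not that it can be found. We determine when it can, for sparse models on $d$ variables in which every wrong ordering loses a fixed amount of likelihood. If the noise scales are bounded below, this gap yields a polynomial-time algorithm using $O(\log d)$ samples, even when the noise distributions are unknown. For Gaussian noise with scales that may decay like $|x|^{-\alpha}$, there is a sharp threshold. The problem is solvable in polynomial time for every $\alpha<1$. At $\alpha=1$, it is NP-hard under randomized reductions to orient noticeably more edges correctly than a random ordering does, although polynomially many samples determine the answer. The same hardness holds for bounded scales when the gap is inverse polylogarithmic in $d$.

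## 1 Introduction

Learning a causal graph from observational data raises two questions: does the distribution determine the graph, and can the graph be computed? Order-based methods search over orderings of the variables rather than over directed acyclic graphs (DAGs). Kamkari et al. (2023) score each ordering by the likelihood of an affine autoregressive normalizing flow (ANF). They prove that, for restricted LSNMs, every valid ordering scores strictly better than every invalid one. Their method, OSLow, explores the $d!$ orderings by gradient descent, with no guarantee of reaching the optimum. They close by asking what drawbacks come with moving beyond additive noise.

We answer the computational part of that question. Suppose every invalid ordering loses at least $\gamma$ in expected log-likelihood. Can a valid ordering be found in polynomial time?

The natural algorithm repeatedly removes a variable that looks like a sink, meaning that its law given the remaining variables has location-scale form. But a likelihood gap concerns whole orderings. It does not say that a wrong removal can be detected when it is made, and such a removal might lead to a dead end only much later. We show that whether this happens depends on how quickly the noise scales may shrink.

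**Contributions** (i) For scales bounded below, we show that a likelihood gap suffices for polynomial-time order recovery. We need neither faithfulness nor knowledge of the noise distributions. (ii) For Gaussian noise, we locate the exact rate of scale decay at which this implication fails. (iii) We prove hardness for every algorithm, gradient-based or not, on well-specified, identifiable models of bounded degree.

| Scales | Noise | Gap at least | Order recovery |
|---|---|---|---|
| bounded below | unknown | a constant | polynomial (Theorem 1) |
| $\gtrsim\lvert x\rvert^{-\alpha}$, $\alpha<1$ | Gaussian | $(\log d)^{-1/C}$ | polynomial (Theorem 2) |
| $\gtrsim\lvert x\rvert^{-1}$ | Gaussian | a constant | NP-hard (Theorem 3a) |
| in $[1/3,3]$ | Gaussian | $(\log d)^{-17}$ | NP-hard (Theorem 3b) |

## 2 Problem Setup

**Data-Generating Model** An LSNM on a DAG $\mathcal G$ is given by
$$X_i=t_i(X_{\mathrm{PA}_i})+s_i(X_{\mathrm{PA}_i})\,U_i,\qquad i\in[d],$$
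with independent noises $U_i$. Its law is $P$. Each pair $(t_i,s_i)$ depends on every parent of $i$. The *degree* of a node counts its parents and children. We write $|x|$ for the maximum norm and fix $K\ge2$ and $\alpha\ge0$. All models satisfy the following two conditions.

**Condition 1 (Regular mechanisms).**

- (R1) The functions $t_i,s_i$ are $C^1$, and $|t_i|,\ s_i,\ |\nabla t_i|,\ |\nabla s_i|\le K(1+|x|)^K$.
- (R2) $\mathbb E\exp(|X_i|/K)\le K$.
- (R3) $s_i(x)\ge K^{-1}(1+|x|)^{-\alpha}$.

**Condition 2 (Regular noise).** Each $U_i$ has a density $e^{-\psi_i}$ such that $|\psi_i(0)|,|\psi_i'(0)|\le K$, the derivative $\psi_i'$ is $K$-Lipschitz, and $w\psi_i'(w)\ge w^2/K-K$.

For suitable $K$, Condition 2 covers a Gaussian plus any independent bounded variable, so the noise may be skewed or multimodal. A model is *Gaussian* if every $U_i$ is standard normal. The implementation of OSLow bounds its log-scales, which corresponds to $\alpha=0$.

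**The Likelihood Gap** An ordering is *valid* if it is a topological ordering of $\mathcal G$. An affine ANF with ordering $\pi$ is a law with density
$$\prod_i \bar s_i^{-1}\,q_i\big((x_i-\bar t_i)/\bar s_i\big),$$
where $\bar t_i$ and $\bar s_i>0$ are measurable functions of the predecessors of $i$, and the $q_i$ are arbitrary base densities. Define
$$\operatorname{gap}=\inf\{\mathrm{KL}(P\|Q):Q\text{ is an affine ANF with an invalid ordering}\}.$$
This is the difference between the optimal expected negative log-likelihoods of invalid and valid orderings.

For Gaussian models, let $\operatorname{gap}_{\mathcal N}\ge\operatorname{gap}$ be the same infimum over flows with standard normal bases. This is the margin in Proposition 1 of Kamkari et al. (2023).

**Restricted LSNMs** That proposition assumes a *restricted* LSNM. This means that the noises are identically distributed and that the following holds for each edge $j\to i$. For every set $B$ of non-descendants of $i$ that contains $\mathrm{PA}_i\setminus\{j\}$ and excludes $i,j$, there is a value of $X_B$ given which $(X_j,X_i)$ admits no reverse LSNM with the same noise law.

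**Order-Based Evaluation** The causal backward count $\mathrm{CBC}(\pi)$ is the fraction of edges that $\pi$ reverses. A uniformly random ordering has expected CBC equal to $1/2$. Algorithms receive independent samples, truncated to polynomially many binary digits.

**Notation** A set $S$ is *ancestral* if it contains the parents of its members. A *sink of $S$* is a member with no child in $S$. An edge $u\to v$ is a *Hasse edge* if it is the only directed path from $u$ to $v$. For the node $u$ under consideration, put
$$D_\eta F(x)=F(x+\eta e_u)-2F(x)+F(x-\eta e_u),\qquad \|F\|_R=\sup_{|x|\le R}|F(x)|.$$

## 3 Related Work

Identifiability of LSNMs was studied by Khemakhem et al. (2021), Immer et al. (2023) and Strobl and Lasko (2023). Likelihood gaps underlie the guarantees for global optimizers in Bühlmann et al. (2014) and, for generalized linear DAGs, Deng et al. (2026). These results do not bound the cost of reaching an optimum.

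Efficient methods identify one sink or source at a time. They use residual independence (Peters et al., 2014), residual variances (Gao et al., 2020), the Hessian of the log-density (Rolland et al., 2022), or conditional normality (Duong and Nguyen, 2023). Closest to our positive results, Xia et al. (2026) recover LSNM orderings in growing dimension by quantile regression, assuming sparse basis expansions and restricted eigenvalue conditions. These methods start from assumptions on individual nodes or edges. Theorems 1(a) and 2 derive the required local separation from the global gap.

Chickering et al. (2004) prove that finding a smallest Bayesian network is NP-hard, using marginals of networks with hidden variables. Bhattacharyya et al. (2024) prove a promise version. Neither result concerns identifiable functional causal models. Conversely, sparse faithful models can be learned up to Markov equivalence with polynomially many independence tests (Claassen et al., 2013).

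We use several classical ideas. Castillo and Galambos (1989) characterized bivariate laws with normal conditionals and showed that a growth condition on the conditional variance forces joint normality; see also Gelman and Meng (1991). Lemma 3 is a quantitative multivariate version of this phenomenon. Lemma 5 is related to the analysis of reversible models by Zhang and Hyvärinen (2009). Section 4.2 uses the greedy solution of AND/OR precedence constraints (Möhring et al., 2004). Encoding satisfiability as an acyclic choice of arcs goes back to Papadimitriou (1979).

## 4 Order Learning in Polynomial Time

Call an edge $u\to v$ *$\gamma$-nonlinear* if, for some $|x|\le1/\gamma$ and $\eta\in(0,1]$,
$$|s_v(x+\eta e_u)-s_v(x)|\ge\gamma\qquad\text{or}\qquad|D_\eta t_v(x)|\ge\gamma .$$
Throughout, $\gamma,\delta\in(0,1/2]$, and $C$ denotes constants depending only on $\alpha$, $K$ and a degree bound $\Delta$.

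**Theorem 1 (Unknown noise).** *Fix $\Delta,K$ and let $\alpha=0$. In each case below, an algorithm returns a valid ordering with probability at least $1-\delta$ from $N$ samples, in time polynomial in $d$ and $N$, without knowing the noise distributions.*

*(a) All degrees are at most $\Delta$, and $\operatorname{gap}\ge\gamma$ for a fixed $\gamma$. Here $N=O_{\Delta,K,\gamma}(\log(d/\delta))$.*

*(b) All in-degrees are at most $\Delta$, and every Hasse edge is $\gamma$-nonlinear. Here $N=\lceil\exp(\gamma^{-C})\log(d/\delta)\rceil$.*

Part (a) treats linear non-Gaussian, additive and heteroscedastic mechanisms together. Part (b) allows nodes with arbitrarily many children. With Gaussian noise, the scales may also decay.

**Theorem 2 (Gaussian noise below the threshold).** *Fix $\Delta,K$ and $\alpha<1$. For Gaussian LSNMs with degrees at most $\Delta$ and $\operatorname{gap}_{\mathcal N}\ge\gamma$, an algorithm returns a valid ordering with probability at least $1-\delta$ from*
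$$N=\lceil\exp(\gamma^{-C})\log(d/\delta)\rceil$$
*samples, in time polynomial in $d$ and $N$.*

We describe the algorithms next. The proofs are in Appendices A–C.

### 4.1 Removing Sinks

Both algorithms use low-dimensional histograms. Let $1/h$ be a power of two, and set
$$\Lambda_A(x)=\log P\big(X_A\in x+[0,h)^A\big).$$
Let $\hat\Lambda_A$ be its empirical counterpart on the grid $h\mathbb Z^A$.

Let $\mathcal R_0F$ be $F$ minus its value at $x_u=0$. Let $\mathcal R_2F$ be $F$ minus its quadratic interpolant in $x_u$ at $-1,0,1$. Both operators annihilate functions that do not depend on $x_u$.

**Algorithm 1.** The parameters are $R$, $h$, an operator $\mathcal R\in\{\mathcal R_0,\mathcal R_2\}$, and a finite set $\mathcal F$ of functions. Start with $S=[d]$ and repeat until $S$ is empty:

1. Find $u\in S$, a set $B\subseteq S\setminus\{u\}$ with $|B|\le\Delta$, and a function $\lambda(x_u,x_B)\in\mathcal F$ such that
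$$|\mathcal R(\hat\Lambda_A-\lambda)(x)|\le 1/(2R)$$
for all grid points $|x|\le R$ and all $A$ with $B\cup\{u\}\subseteq A\subseteq S$ and $|A|\le\Delta^2+\Delta+1$. If there is none, report failure.
2. Put $u$ in position $|S|$ and delete it from $S$.

The main step is to show that a non-sink passing this test can be exchanged with its first child at almost no cost in likelihood. The gap therefore excludes false sinks.

### 4.2 A One-Sided Curvature Test

Kamkari et al. (2023) observe that the criterion of Rolland et al. (2022) fails for LSNMs, because $\partial_u^2\log p$ need not be constant at a sink. When $\alpha=0$, a one-sided version survives: at a sink, $\partial_u^2\log p\ge-K^3$. This inequality is preserved when other variables are marginalized, so it can be tested on small sets.

**Algorithm 2.** Call $(u,A)$, with $u\in A$ and $|A|\le\Delta+1$, a *witness* if
$$D_\eta\hat\Lambda_A(x)<-K^3-1$$
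for some grid point $|x|\le R+1$ and some $\eta\in h\mathbb Z\cap(0,1]$. Start with $S=[d]$. Repeatedly choose a node $u\in S$ that has no witness $(u,A)$ with $A\subseteq S$, put it in position $|S|$, and delete it.

## 5 Hardness at the Threshold

A gap makes the problem statistically easy for every $\alpha$.

**Proposition 1.** *For Gaussian LSNMs with in-degrees at most $\Delta$ and $\operatorname{gap}_{\mathcal N}\ge\gamma$, exhaustive likelihood maximization finds a valid ordering with probability at least $0.9$ from $(d/\gamma)^C$ samples.*

The obstruction in the next theorem is therefore computational.

**Theorem 3.** *For every $\varepsilon\in(0,1/2)$ there are $\Delta,K$ and $\gamma>0$ with the following property. Consider restricted Gaussian LSNMs with degrees at most $\Delta$, in either of these classes:*

*(a) $\alpha=1$ and $\operatorname{gap}\ge\gamma$;*

*(b) all scales lie in $[1/3,3]$ and $\operatorname{gap}\ge(\log d)^{-17}$.*

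*If a randomized algorithm running in time polynomial in $d$ achieves $\mathrm{CBC}\le1/2-\varepsilon$ with probability at least $2/3$ on every model of the class, then $\mathsf{NP}=\mathsf{RP}$.*

Theorem 2 assumes only a lower bound on $\operatorname{gap}_{\mathcal N}$, while Theorem 3 guarantees one on $\operatorname{gap}$. Thus $\alpha=1$ is the threshold whether the flow's base distribution is fixed or learned. Part (b) shows that the dependence on $1/\gamma$ in the running times of Theorems 1(a) and 2 cannot be made polynomial unless $\mathsf{NP}=\mathsf{RP}$.

The construction starts from $W=\xi^0\xi^1+U$, with three independent standard normals. Given either factor, the other factor and $W$ are jointly Gaussian. So both $(\xi^0,W,\xi^1)$ and $(\xi^1,W,\xi^0)$ are exact flow orderings. In each, the last scale decays like $1/|\xi^b|$, where $\xi^b$ is the first variable. Appendix D turns this choice into a Boolean variable and uses acyclicity to enforce clauses.

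## 6 Conclusion & Limitations

For regular LSNMs of bounded degree with scales bounded below, a constant likelihood gap makes order search tractable. For Gaussian noise this remains true for every decay exponent $\alpha<1$. At $\alpha=1$, a model can be identifiable with a constant gap while no efficient method beats a random ordering by a constant, unless $\mathsf{NP}=\mathsf{RP}$.

The algorithms establish tractability and are not practical as stated. Their constants are large, and the constant in Theorem 1(a) comes from compactness. Condition 2 excludes Laplace and heavy-tailed noise. We do not determine the threshold for non-Gaussian noise. Finally, the hardness is worst-case and uses distributions very close to unfaithful ones, so it does not predict how OSLow behaves on typical data.

## A From Local Separation to Order Recovery

Constants $C$ may change between occurrences. For $r\ge2$, expressions such as $r^C$ absorb constant factors. The conditional log-density of node $i$ is
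$$\lambda_i=-\psi_i\big((x_i-t_i)/s_i\big)-\log s_i .$$
Conditions 1 and 2 give
$$|\lambda_i(x)|+|\nabla\lambda_i(x)|\le(2+|x|)^C,\tag{1}$$
where $x$ lists the arguments of $\lambda_i$.

Let $S$ be ancestral and $u\in S$. List the children of $u$ in $S$ in topological order as $c_1,\dots,c_n$, and put
$$L_j=\lambda_u+\lambda_{c_1}+\dots+\lambda_{c_j},\qquad L=L_n .$$
We use three facts.

- (F1) The density of $X_S$ is $e^L$ times a function that does not depend on $x_u$.
- (F2) The variable $x_{c_j}$ does not occur in $L_{j-1}$.
- (F3) If $n\ge1$, then $u\to c_1$ is a Hasse edge, since another path would pass through an earlier child in $S$. Contracting this edge leaves a DAG, so some valid ordering places $c_1$ immediately after $u$.

**Lemma 1.** *Suppose in-degrees are at most $\Delta$. For sets $A$ of bounded size and $h\le1$,*
$$-(2+|x|+\log(1/h))^C\le\Lambda_A(x)\le0,$$
*where $C$ also depends on the size bound.*

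*Proof.* List $A$ topologically. Let $E_j$ be the event that its first $j$ variables fall in their intervals, and let $p_j=P(E_j)$, with $p_0=1$. Put $\varrho=K\log(2K\Delta/p_j)$.

By (R2), with probability at least $p_j/2$, the event $E_j$ holds and all parents of the next variable lie in $[-\varrho,\varrho]$. This event is independent of the next variable's noise. By (1),
$$p_{j+1}\ge(p_j/2)\,h\exp\big(-(3+|x|+\varrho)^C\big).$$
Iterate this inequality $|A|$ times. ∎

Suppose $R\ge2$, and let $h$ and the desired accuracy be fixed negative powers of $R$. There are at most $(dR)^C$ cells of radius $O(R)$ over all sets of bounded size. Lemma 1 and the multiplicative Chernoff bound show that
$$N\ge\exp(R^C)\log(d/\delta)\tag{2}$$
samples estimate all the corresponding values of $\Lambda_A$ to that accuracy, with probability at least $1-\delta$.

**Lemma 2.** *Suppose degrees are at most $\Delta$, $R\ge2$ is an integer, and the functions in $\mathcal F$ satisfy (1). Assume the following for every ancestral $S$ and $u\in S$.*

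1. *If $u$ is a sink of $S$, then $\|\mathcal R(L-\lambda)\|_R\le1/(8R)$ for some $\lambda(x_u,x_{\mathrm{PA}_u})\in\mathcal F$.*
2. *Otherwise, $\|\mathcal R(L-\lambda)\|_R>1/R$ for every $B$ and $\lambda$ allowed in Algorithm 1.*

*Then, for a suitable $h\ge R^{-C}$ and $N$ as in (2), Algorithm 1 succeeds with probability at least $1-\delta$.*

*Proof.* Suppose $A\subseteq S$ contains all arguments of $L$. By (F1), the density of $X_A$ is $e^L$ times a function of $x_{A\setminus\{u\}}$. Integrating over a cell and using (1) gives
$$\Lambda_A(x)=L(x)+g(x_{A\setminus\{u\}})+O(R^Ch),\qquad |x|\le R .$$
The operator $\mathcal R$ annihilates $g$ and increases $\|\cdot\|_R$ by a factor of at most $CR^2$. Moreover, $\mathcal R(L-\lambda)$ is $R^C$-Lipschitz on this cube. We can therefore choose $h$ and the estimation accuracy so that the grid maximum of $|\mathcal R(\hat\Lambda_A-\lambda)|$ is within $1/(4R)$ of $\|\mathcal R(L-\lambda)\|_R$.

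A sink now passes with $B=\mathrm{PA}_u$. For a non-sink and any $B$, take $A$ to be the union of $B$ and the at most $\Delta^2+1$ arguments of $L$. The test fails on this set. Thus exactly the sinks pass, and $S$ remains ancestral. ∎

## B Gaussian Noise

Assume Gaussian noise and $\alpha<1$. Let $x^{(a)}$ denote $x$ with $x_u$ replaced by $a$. For a child $v$ of $u$, let $\tilde\lambda_v$ be the normal log-density with location and scale
$$\tilde t_v(x)=t_v(x^{(0)})+x_u\big(t_v(x^{(1)})-t_v(x^{(0)})\big),\qquad\tilde s_v(x)=s_v(x^{(0)}).$$
It is quadratic in $x_u$ and is polynomially bounded.

**Lemma 3.** *There is a constant $a\ge1$ such that, for $r\ge2$, $R\ge r^a$ and $j\ge1$, the bound $\|\mathcal R_2L_j\|_R\le1/R$ implies*
$$\|\lambda_{c_j}-\tilde\lambda_{c_j}\|_r\le1/r\qquad\text{and}\qquad\|\mathcal R_2L_{j-1}\|_r\le1/r .$$

*Proof.* Write $x=x_u$ and $y=x_{c_j}$, and fix all other coordinates in $[-r,r]$. By (F2),
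$$L_j(x,y)=-\tfrac12w(x)y^2+m(x)y+g(x),\qquad w=s_{c_j}^{-2},\quad m=t_{c_j}s_{c_j}^{-2}.$$
Evaluating at $y=-1,0,1$ shows that $|\mathcal R_2w|\le4/R$ and $|\mathcal R_2m|\le1/R$ for $|x|\le R$.

Write the interpolant of $w$ as $w_0+w_1x+w_2x^2$, and likewise for $m$ and $g$. All nine coefficients are at most $r^C$ in absolute value. Put $T=R^{1-\alpha}\le R$.

By (R3), $0<w(\pm R)\le CR^{2\alpha}$. Adding these two values gives $|w_2|\le r^C/T^2$. Positivity of $w(\pm T)$ then gives $|w_1|\le r^C/T$.

Next, (R3) gives $L_j\le C\log R$ on the cube of radius $R$. Also $L_j(0,y)\ge-r^CR^2$ for $|y|\le R$. Hence the coefficient of $x^2$ in the interpolant of $L_j$ satisfies
$$-\tfrac12w_2y^2+m_2y+g_2\le\frac{L_j(R,y)+L_j(-R,y)-2L_j(0,y)+2/R}{2R^2}\le r^C .$$
Taking $y=\pm T$ gives $|m_2|\le r^C/T$.

Consequently, for $|x|\le r$,
$$|w(x)-w_0|+|m(x)-m_0-m_1x|\le r^C/T .$$
Since $r^{-C}\le w\le r^C$ there, the scale and location of $c_j$ are within $r^C/T$ of $\tilde s_{c_j}$ and $\tilde t_{c_j}$. Thus $\|\lambda_{c_j}-\tilde\lambda_{c_j}\|_r\le r^C/T$.

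Finally, $\mathcal R_2\tilde\lambda_{c_j}=0$, so $\|\mathcal R_2L_{j-1}\|_r\le1/R+r^C/T$. As $T\ge r^{a(1-\alpha)}$, both bounds are at most $1/r$ when $a$ is large enough. ∎

**Proof of Theorem 2.** Use Algorithm 1 with $\mathcal R=\mathcal R_2$ and $\mathcal F=\{0\}$. Set $r=C_1/\gamma$ and $R=\lceil r^{a^\Delta}\rceil$, where $C_1$ is a large constant. At a sink, $\mathcal R_2L=0$.

Suppose a non-sink satisfies $\|\mathcal R_2L\|_R\le1/R$. Apply Lemma 3 once for each child, from last to first. For $v=c_1$ we obtain $\|\lambda_v-\tilde\lambda_v\|_r\le1/r$.

Let $\tilde P$ be the law obtained by replacing $\lambda_v$ with $\tilde\lambda_v$. Take a valid ordering in which $v$ immediately follows $u$. Under $\tilde P$, the pair $(X_u,X_v)$ is jointly Gaussian given its predecessors. So $\tilde P$ is also a Gaussian ANF with $u$ and $v$ exchanged, and that ordering is invalid. By (R2) and the polynomial bounds,
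$$\gamma\le\mathrm{KL}(P\|\tilde P)=\mathbb E[\lambda_v-\tilde\lambda_v]\le 1/r+Ce^{-r/C}\le C/r .$$
This is false for large $C_1$. Lemma 2 therefore applies, with $R\le\gamma^{-C}$. The algorithm makes at most $(dR)^C$ comparisons. ∎

## C Unknown Noise

Throughout this appendix, $\alpha=0$.

### C.1 Two Rigidity Lemmas

**Lemma 4.** *Let $|t|,s\le K(1+|x|)^K$ and $s\ge1/K$. Let $\psi$ satisfy Condition 2, and put $\Psi(x,y)=\psi((y-t(x))/s(x))$. For every $c_0$ there is $b=b(K,c_0)$ with the following property. Suppose $r\ge2$, $R=r^b$, and*
$$D_\eta\Psi(x,y)\le(r+|x|)^{c_0}\qquad\text{for all }|x|,|y|\le R,\ \eta\in(0,1].\tag{3}$$
*Then $|s(x+\eta e_u)-s(x)|<1/r$ and $|D_\eta t(x)|<1/r$ for all $|x|\le r$ and $\eta\in(0,1]$.*

*Proof.* Put $y_0=r^a$ and $J=\lceil y_0^2\rceil$. We choose $a$ large and then $b$ large. The constants $C$ below may depend on $c_0$, but not on $a$ or $b$. Fix $x,\eta$, and let $t_j,s_j$ be the values of $t,s$ at $x+j\eta e_u$.

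*The scale.* For $|j|\le J$, put $w_j=(R-t_j)/s_j$ and $g_j=\psi(w_j)/R^2$. For large $b$ we have $|w_j|\le2KR$, so $|g_j|\le C$. By (3), the second differences of $(g_j)$ are at most $J^{-2}$. Summing them gives
$$g_J-g_0\le J(g_1-g_0)+1,\qquad g_0-g_{-J}\ge J(g_1-g_0)-1 .$$
Hence $|g_1-g_0|\le C/J$, and symmetrically $|g_{-1}-g_0|\le C/J$.

For $|j|\le1$ we have $w_j\ge R/r^C\ge2K$. Condition 2 gives $\psi'(w)\ge w/(2K)$ for $w\ge2K$. Therefore $|w_{\pm1}-w_0|\le r^CR/J$. Since
$$w_{\pm1}-w_0=R(s_{\pm1}^{-1}-s_0^{-1})+O(r^C),$$
we obtain $|s_{\pm1}-s_0|\le r^C/J$.

*The location.* Take $y=t_0\pm y_0s_0$, which lies in $[-R,R]$. For $|j|\le1$,
$$(y-t_j)/s_j=\pm y_0+(t_0-t_j)/s_0+O(r^C/y_0).$$
Because $\psi'$ is Lipschitz, Taylor's formula gives
$$D_\eta\Psi(x,y)=-\psi'(\pm y_0)\,D_\eta t(x)/s_0+O(r^C).$$
The two numbers $\psi'(\pm y_0)$ have opposite signs and absolute values at least $y_0/(2K)$. Applying (3) with both signs gives $|D_\eta t(x)|\le r^C/y_0$. A large $a$ completes the proof. ∎

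We use the Darmois–Skitovich theorem (Kagan et al., 1973): if two linear forms in independent random variables are independent, then every variable with a nonzero coefficient in both forms is Gaussian.

**Lemma 5.** *Let $\psi,\chi$ satisfy Condition 2, let $\beta\ne0$, and suppose $\int(1+x^2)e^{-F(x)}dx<\infty$. Suppose that, for some functions $G$, $a$ and $b>0$,*
$$F(x)+\psi(y-\beta x)=G(y)+\chi\big((x-a(y))/b(y)\big)\qquad\text{for all }x,y.$$
*Then $\psi$ and $\chi$ are quadratic.*

*Proof.* Subtract the identities for $y$ and $y'$, and let $x\to\infty$. The left side is $O(x)$. If $b(y)\ne b(y')$, Condition 2 makes the right side grow like $x^2$ in absolute value. So $b$ is constant. The same difference now gives
$$(y-y')\psi'(-\beta x)=\frac{a(y')-a(y)}{b}\,\chi'(x/b)+O(1).$$
Dividing by $\chi'(x/b)\to\infty$ shows that all difference quotients of $a$ agree. Thus $a$ is affine, with some slope $c$.

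Let $X$ and $U$ be independent, with densities proportional to $e^{-F}$ and $e^{-\psi}$, and put $Y=\beta X+U$. The identity says that $Y$ is independent of
$$X-cY=(1-c\beta)X-cU.$$
Zero covariance gives $c=\beta\operatorname{Var}X/\operatorname{Var}Y\ne0$ and $1-c\beta=\operatorname{Var}U/\operatorname{Var}Y\ne0$. By Darmois–Skitovich, $X$ and $U$ are Gaussian, and hence so is $X-cY$. ∎

### C.2 Proof of Theorem 1(a)

Let $\mathcal F^*$ be the set of conditional log-densities with at most $\Delta$ parents allowed by (R1), (R3) and Condition 2. We claim that there is an integer $R\ge2$, depending only on $\Delta,K,\gamma$, such that
$$\|\mathcal R_0(L-\lambda)\|_R>1/R\tag{4}$$
for every non-sink of every ancestral set and every $\lambda(x_u,x_B)\in\mathcal F^*$.

This claim suffices. By (1), $\mathcal F^*$ has a finite $1/(16R)$-net $\mathcal F$ for $\|\cdot\|_R$. The net does not depend on $d$ and can be stored in the algorithm to fixed precision. Lemma 2 then applies with $\mathcal R=\mathcal R_0$.

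*Passing to a limit.* Suppose the claim fails for every $R$. Each counterexample involves boundedly many variables. After relabeling and passing to a subsequence, we may assume their parent sets coincide.

By Arzelà–Ascoli, we may also assume that the locations, scales, noise potentials $\psi$ and derivatives $\psi'$ converge locally uniformly. The limits satisfy Condition 2 and the bounds on $t,s$ in Lemma 4. In the limit, $L-\lambda$ does not depend on $x_u$.

Hence the following statement holds for the limiting mechanisms at $j=n$.

> $(I_j)$ We have $D_\eta L_j\ge-K^3$ for $\eta\le1$. There is one $\chi$ satisfying Condition 2 such that $L_j=-\chi((x_u-a)/b)+g$, where $a$, $b>0$ and $g$ are functions of the other coordinates.

*Removing one child.* Assume $(I_j)$ with $j\ge1$. Write $\lambda_{c_j}=-\Psi-\log s$. Then
$$D_\eta\Psi=-D_\eta L_j+D_\eta L_{j-1}-D_\eta\log s .$$
Set all coordinates other than $c_j$ and its parents to zero. By (F2), the right side is at most $(2+|x_{\mathrm{PA}_{c_j}}|)^C$, uniformly in $x_{c_j}$. Lemma 4 applies for every $r$. So the scale of $c_j$ does not depend on $x_u$, and its continuous location function is affine in $x_u$. There are two cases.

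1. The slope vanishes identically. Then $\lambda_{c_j}$ does not depend on $x_u$, and $(I_{j-1})$ follows.

2. The slope is nonzero at some value of the other coordinates. Fix that value, rescale $x_{c_j}$ affinely, and apply Lemma 5 with $F=-L_{j-1}$. Its integrability condition holds because the children's densities are bounded, so $e^{L_{j-1}}\le Ce^{\lambda_u}$. We conclude that $\chi$ is quadratic and that the noise of $c_j$ is Gaussian.

   It follows that, at every value of the other coordinates, $L_j$ is quadratic in $x_u$ and $\lambda_{c_j}$ is a concave polynomial of degree at most two in $x_u$. Their difference $L_{j-1}$ is quadratic, has an integrable exponential, and satisfies $D_\eta L_{j-1}\ge-K^3$. Thus $(I_{j-1})$ holds with a Gaussian $\chi$.

*The contradiction.* Continue down to $v=c_1$. Either $\lambda_v$ does not depend on $x_u$, or the limiting mechanisms make $(X_u,X_v)$ jointly Gaussian given the predecessors in (F3).

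In each counterexample model, replace the mechanisms of $u$ and $v$ by their limits. In either case, the result is an affine ANF with $u$ and $v$ exchanged. Its KL divergence from the original law tends to zero, by locally uniform convergence, (1) and (R2). This contradicts $\operatorname{gap}\ge\gamma$ and proves (4). ∎

### C.3 Proof of Theorem 1(b)

Let $r=\max(1/\gamma,r_0)$ and $R=r^b$, and let $h$ be of order $R^{-b'}$. The constants $b,b',r_0$ are chosen below, in that order. By (2), we may assume that all values used by Algorithm 2 are estimated within $1/4$.

*Sinks have no witness.* Suppose $A\setminus\{u\}$ contains no descendant of $u$. Then $U_u$ is independent of $(X_{A\setminus\{u\}},X_{\mathrm{PA}_u})$. As a function of $x_u$, the probability $e^{\Lambda_A}$ is therefore a positive mixture of functions
$$x_u\mapsto\exp\big(-\psi_u((x_u-a)/s)\big),\qquad s\ge1/K .$$
Each becomes log-convex after multiplication by $e^{K^3x_u^2/2}$. By Hölder's inequality, so does their mixture. Hence $D_\eta\Lambda_A\ge-K^3$, and $(u,A)$ is not a witness.

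*Non-sinks have a witness.* Let $v=c_1$ and $A=\mathrm{PA}_v\cup\{v\}\subseteq S$. If $(u,A)$ is not a witness, then $D_\eta\Lambda_A\ge-K^3-2$ on the grid. By (1),
$$\Lambda_A(x,y)=\Lambda_{\mathrm{PA}_v}(x)-\Psi(x,y)-\log s_v(x)+O(R^Ch),$$
where $x=x_{\mathrm{PA}_v}$, $y=x_v$, and $\Psi$ is as in Lemma 4 for the mechanism of $v$.

If $\log(1/h)\le r$, Lemma 1 gives $|\Lambda_{\mathrm{PA}_v}(x)|\le(r+|x|)^C$. Rounding $x,y,\eta$ to the grid changes $D_\eta\Psi$ by $O(R^Ch)$. Once these errors are at most one, (3) holds with an exponent $c_0$ depending only on $\Delta,K$.

Choose $b$ from Lemma 4, then $b'$ to make the errors at most one, and then $r_0$ to ensure $\log(1/h)\le r$. Lemma 4 says that $u\to v$ is not $\gamma$-nonlinear. By (F3), this contradicts the hypothesis. So Algorithm 2 can remove exactly the sinks at every step. ∎

## D Hardness Proofs

### D.1 Proof of Proposition 1

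Maximize the average log-likelihood over Gaussian LSNMs with in-degrees at most $\Delta$ whose mechanisms satisfy (R1) and (R3). For $|A|\le\Delta+1$, let $e_A$ be the largest absolute difference between the empirical and true means of a function of $X_A$ satisfying (1).

Truncating at radius $r$ and approximating on cells of side $h$ gives
$$\mathbb E e_A\le Ce^{-r/C}+r^Ch+(r/h)^CN^{-1/2}.$$
For $r$ of order $\log N$ and $h$ a small power of $1/N$, this is at most $CN^{-1/C}$. With $N\ge(d/\gamma)^C$, Markov's inequality gives $\sum_Ae_A\le\gamma/4$ with probability at least $0.9$.

Any model within $\gamma/4$ of the empirical optimum then has KL divergence at most $3\gamma/4$ from $P$. By the definition of the gap, its topological orderings are valid. ∎

### D.2 The Construction

From now on, constants $c,C>0$ depend only on an integer $k\ge3$.

**Gadgets** Fix $\theta\in(0,1]$. Let $\rho(w)=\frac12\cos w$ and $O=I-\frac2k\mathbf 1\mathbf 1^\top$. The $k\times k$ matrix $O$ is symmetric and orthogonal, and has no zero entry.

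A gadget consists of independent standard normals $\xi^0,\xi^1$, a variable $W\sim\mathcal N(\theta\xi^0\xi^1,1)$, and vectors $Z^0,Z^1\in\mathbb R^k$. Given $(\xi^0,\xi^1,W)$, the two vectors are centered and jointly Gaussian, each has covariance $I$, and their cross-covariance is $\rho(W)O$.

For either *state* $b\in\{0,1\}$, Gaussian conditioning shows that the same law is generated in the following order, where $\kappa=\theta\xi^b$:
$$\begin{aligned}
&Z^b\sim\mathcal N(0,I),\qquad \xi^b\sim\mathcal N(0,1),\qquad W\sim\mathcal N(0,1+\kappa^2),\\
&Z^{1-b}\sim\mathcal N\big(\rho(W)OZ^b,(1-\rho(W)^2)I\big),\qquad
\xi^{1-b}\sim\mathcal N\Big(\frac{\kappa W}{1+\kappa^2},\frac1{1+\kappa^2}\Big).
\end{aligned}\tag{5}$$

**Encoding a Formula** Let $\varphi$ be a 3-CNF formula with three distinct variables in each clause. Assign an independent gadget $o$ to each occurrence of a variable. A variable may also receive extra gadgets, and each must have at least two. Arrange the gadgets of each variable cyclically, writing $o^+$ for the successor of $o$.

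Define a digraph $\mathcal J$ on the pairs $(o,b)$ as follows.

- Join $(o,0)$ and $(o^+,1)$ by a directed 2-cycle.
- For each clause, put a directed triangle on the three pairs $(o,b)$ for which $o$ is an occurrence in the clause and the value $b$ falsifies its literal.

Let $\sigma$ assign a state to each gadget. The subgraph induced by the pairs $(o,\sigma_o)$ is acyclic exactly when $\sigma$ is constant on each variable's gadgets and the resulting assignment satisfies $\varphi$.

**Observed Variables** Let $\mathrm{In}(o,b)$ consist of the coordinates of $Z_o^b$ and, for each arc $(o',b')\to(o,b)$ of $\mathcal J$, the first coordinate of $Z_{o'}^{1-b'}$. We observe all $Z$ and $W$ variables, together with
$$Y_o^b=\xi_o^b+\sum_{j\in\mathrm{In}(o,b)}\sin X_j .\tag{6}$$
We call each arrow $j\to Y_o^b$ in this sum a *wire*. A node sends at most three wires, and they enter distinct gadgets. Let $P_\varphi$ be the observed law. It can be sampled without knowing a satisfying assignment.

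Define a digraph $H_\sigma$ on the observed nodes. It contains all wires. Within a gadget in state $b$, it also contains every arc from an earlier block to a later block in the list
$$Z^b,\quad Y^b,\quad W,\quad Z^{1-b},\quad Y^{1-b}.\tag{7}$$

**Lemma 6.** *The graph $H_\sigma$ is acyclic exactly when $\sigma$ encodes a satisfying assignment. In that case $P_\varphi$ is generated by a Gaussian LSNM whose graph $\mathcal G$ lies in the transitive closure of $H_\sigma$. This model has degrees at most $2k+8$ and satisfies Condition 1 with $\alpha=1$ and $K=K(k)$.*

*Proof.* A cycle must enter gadgets at $Y$-nodes and leave them at $Z$-nodes. In state $b$, the node $Y^{1-b}$ has no outgoing arc and the nodes of $Z^b$ have no incoming arc. The only passage is therefore from $Y^b$ to the first coordinate of $Z^{1-b}$, and this passage exists. Thus $H_\sigma$ has a cycle exactly when the selected subgraph of $\mathcal J$ does.

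For acyclic $H_\sigma$, substitute (6) into (5). Every argument of every resulting mechanism is an ancestor of that node in $H_\sigma$. Let $\mathcal G$ record these arguments.

A node has at most $2k+2$ neighbors in its own gadget. A $Y$- or $W$-node has at most four external parents, and a $Z$-node has at most six external children. The formulas give (R1). They give (R3) because $|\kappa|\le|Y^b|+k+2$. Finally, each variable is bounded by a constant times one plus a sum of boundedly many squared standard normals, which gives (R2). ∎

### D.3 Separation from Every Wrong Flow

**Lemma 7.** *Suppose $\varphi$ has exactly one satisfying assignment, and $\theta$ is either $1$ or sufficiently small. Every affine ANF $Q$ whose ordering is invalid for $\mathcal G$ satisfies $\mathrm{TV}(P_\varphi,Q)\ge c\theta^8$.*

*Proof.* **Step 1: The first illegal deletion.** Call a set $S$ *admissible* if it contains the origin of every wire ending in $S$, and meets each gadget in a prefix of one of the two lists (7). Within a block, any order is allowed. A nonempty proper prefix determines the state $b$.

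Deleting $i$ from an admissible set is *legal* if no wire leads from $i$ into $S$ and $i$ belongs to the last nonempty block of its prefix. For a complete gadget, either $Y$-node counts as last. Legal deletions preserve admissibility.

Delete the nodes in the reverse of the ordering of $Q$. If all deletions were legal, that ordering would be topological for some $H_\sigma$. By Lemma 6 and uniqueness, it would be valid. So some node $i$ is deleted illegally from an admissible set $S$.

The substitution (6) has unit Jacobian. Hence the density of $X_S$ is the product of the factors in (5) belonging to nodes of $S$. Let $P_z$ be the law of $X_i$ given $X_{S\setminus\{i\}}=z$.

This law involves factors from at most three gadgets, so it depends on boundedly many coordinates of $z$. Up to relabeling, only finitely many families $(z,\theta)\mapsto P_z$ occur. By dominated convergence, each is continuous in total variation, including at $\theta=0$.

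**Step 2: The conditional shape varies.** Define the pseudometric
$$\operatorname{dist}(\mu,\nu)=\inf_T\mathrm{TV}(\mu,T_\#\nu),$$
where $T$ ranges over increasing affine maps. For laws with densities it vanishes only when they are affine images of one another. Indeed, the total variation tends to one as $T$ leaves compact subsets of the affine group.

We claim that there are events $\Omega,\Omega'$ determined by $X_{S\setminus\{i\}}$, each of probability at least $c$, such that
$$\operatorname{dist}(P_z,P_{z'})\ge c\theta^8\qquad\text{for all }z\in\Omega,\ z'\in\Omega'.\tag{8}$$
By Lemma 1, it suffices to find fixed neighborhoods in the relevant coordinates. Write $x=x_i$. An illegal deletion is of one of three kinds.

*Case 1: $i$ is a $Z$-node with a wire into $S$.* Set the endpoint of one such wire to $a$ and all other conditioning coordinates to zero. The conditional log-density is a quadratic in $x$, plus $a\sin x$, plus a periodic function whose oscillation is bounded uniformly in $a$ and $\theta$.

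*Case 2: $i=W$, and $S$ meets both $Z$-blocks of its gadget.* Suppose the prefix has state $b$ and contains $n\ge1$ nodes of $Z^{1-b}$. Set one of these to $a\in\pi\mathbb Z$ and all other conditioning coordinates to zero. The conditional log-density is a quadratic plus
$$-\frac{a^2}{2(1-\rho(x)^2)}-\frac n2\log(1-\rho(x)^2).$$

In both cases the periodic part is unique up to a constant, and its oscillation is invariant under affine changes of $x$. The oscillation tends to infinity with $a$, uniformly in $\theta\in[0,1]$. So $a=0$ and one fixed large $a$ give different shapes for every such $\theta$. Continuity and compactness give (8), even with a constant lower bound.

*Case 3: $i=Y^b$, and $S$ contains $W$ but not $Y^{1-b}$.* Up to a translation and an additive constant, the conditional log-density at $W=w$ is
$$-\frac{x^2}2-\frac12\log(1+\theta^2x^2)-\frac{w^2}{2(1+\theta^2x^2)}.\tag{9}$$
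For $\theta=1$, this density is unimodal at $w=0$. At $w=2$ it has a strict local minimum at the origin. Continuity gives (8).

For small $\theta$ and $|w|\le3$, the density is bounded by a constant times the standard normal density. Its derivatives in $\theta^2$ are bounded by polynomials times that density, so its moments can be expanded under the integral. The $x^4$ coefficient of (9) is $\theta^4(1/4-w^2/2)$. Multiplying by $4!$ gives the leading term of the fourth cumulant, so the kurtosis is
$$3+\theta^4(6-12w^2)+O(\theta^6).$$
For $w\in[0,1]$ and $w'\in[2,3]$, the kurtoses therefore differ by at least $c\theta^4$.

Both laws are close to $\mathcal N(0,1)$. If an affine map brings them within a small total variation distance $\tau$, that map lies in a fixed compact set. By Cauchy–Schwarz, the first four moments then differ by $O(\sqrt\tau)$, and so do the kurtoses. Since kurtosis is affine invariant, $\tau\ge c\theta^8$. This proves (8).

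**Step 3: Comparison with $Q$.** Under $Q$, all conditionals $Q_z$ of $X_i$ given $X_{S\setminus\{i\}}$ are affine images of one base density. By (8) and the triangle inequality, $\mathrm{TV}(P_z,Q_z)\ge c\theta^8/2$ throughout $\Omega$ or throughout $\Omega'$. Finally,
$$\mathbb E_{z\sim P_\varphi}\mathrm{TV}(P_z,Q_z)\le2\,\mathrm{TV}(P_\varphi,Q).$$
This proves the lemma. ∎

### D.4 Proof of Theorem 3

Valiant and Vazirani (1986) show that $\mathsf{NP}=\mathsf{RP}$ if a randomized polynomial-time algorithm finds, with probability at least $1/2$, the solution of every uniquely satisfiable formula. The standard parsimonious reduction lets us use 3-CNF formulas with three distinct variables per clause. Fix such a formula with a unique solution.

**Bounding the Scales** For part (a), take $\theta=1$ and use the model of Lemma 6.

For part (b), take $\theta=1/\log d$. In (5), replace $\kappa$ by $f(\kappa)$, where $f$ is a fixed smooth function that equals the identity on $[-1,1]$ and satisfies $|f|\le2$ and $|f'|\le1$. All scales now lie in $[1/3,3]$. Driven by the same noises, the two models agree unless some $|\theta\xi_o^b|$ exceeds one. Their total variation distance is therefore at most $2d\exp(-(\log d)^2/2)$.

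**Making the Model Restricted** In both parts, add $\beta\sum_{j\in\mathrm{PA}_i}\sin x_j$ to each location $t_i$. For an edge $j\to i$, set the other parents to zero. At most one value of $\beta$ makes the resulting function of $x_j$ rational. Choose $\beta\in(0,2^{-d})$ avoiding these finitely many values. In particular, every edge of $\mathcal G$ is a true dependence.

Suppose the pair $(X_j,X_i)$, given $X_B=0$, had a reverse Gaussian LSNM. Its log-density would be quadratic in $x_j$ for almost every $x_i$. Comparing three values of $x_i$ shows that $s_i^{-2}$ and $t_is_i^{-2}$ are polynomials in $x_j$. Then $t_i$ is rational, a contradiction. So the resulting model $M$ is restricted.

The perturbation preserves Condition 1 after enlarging $K$, and costs at most $C\beta^2d$ in KL divergence. Thus $\mathrm{TV}(P_M,P_\varphi)$ is smaller than every inverse polynomial in $d$. For large $d$, Lemma 7 and Pinsker's inequality give
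$$\operatorname{gap}(M)\ge c\,\theta^{16}.$$
Hence $M$ belongs to the required class.

**Recovering the Assignment** Each gadget contains $k^2$ edges from $Z^b$ to $Z^{1-b}$, where $b$ is its state. At most $k+3(2k+6)\le13k$ other edges end in that gadget. Choose $k\ge26/\varepsilon$.

To determine one Boolean variable, give it enough extra gadgets that it owns a fraction at least $1-\varepsilon/2$ of all gadgets and that $d$ is sufficiently large. The size remains linear in that of $\varphi$. The edges between this variable's $Z$-blocks form a fraction at least $1-\varepsilon$ of all edges. An ordering with $\mathrm{CBC}\le1/2-\varepsilon$ reverses fewer than half of them. Their majority direction therefore reveals the variable's value.

Run the assumed algorithm on samples from $P_\varphi$. Each coordinate has a bounded density and is an elementary function of boundedly many Gaussians. So the required digits can be sampled in polynomial time with exponentially small total variation error.

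Since the algorithm uses polynomially many samples, it succeeds with probability at least $2/3-o(1)$. Repeat it and take a majority. Doing this for every variable recovers the satisfying assignment with probability at least $1/2$ in polynomial time. Therefore $\mathsf{NP}=\mathsf{RP}$. ∎
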